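# AN EXPONENTIAL LOWER BOUND FOR SIMPLICIAL ALGORITHMS ON WELL-CONDITIONED STATIONARY POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simplicial algorithm for the stationary point problem on a polytope in $R^n$ ends with an exact stationary point of the piecewise linear approximation $\bar f$ to $f$. We show that computing such a point can be exponentially hard even when $f$ is the gradient of a well-conditioned concave function whose maximizer is known. Take any triangulation, and suppose that a ball in the polytope, with radius a fixed multiple of the mesh size, contains $M$ vertices. Then every randomized algorithm needs $2^{\Omega(n)}$ function evaluations for some $f$, depending on the triangulation, with condition number at most $240M^{8/n}$. This condition number is bounded by an absolute constant for triangulations of the cubical grid.

For the V-triangulation of the cube with coordinate projections we locate the onset of hardness. Let $x+f(x)$ have Lipschitz constant $\varepsilon<1$. The piecewise linear problem with rational data is solvable in polynomial time if $\varepsilon\le 1/(2\sqrt n)$. It is PPAD-hard and needs $2^{\Omega(n)}$ evaluations if $\varepsilon\ge 360/\sqrt n$. If $360/\sqrt n\le\varepsilon\le1/2$ and the grid is refined fast enough, a single function makes every restart exponentially long.

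**Key words:** stationary point, variational inequality, simplicial algorithm, piecewise linear approximation, triangulation, restart, lower bound

## 1. INTRODUCTION

Let $C$ be an $n$-dimensional polytope in $R^n$ and let $f:C\to R^n$ be continuous. A point $x\in C$ is a stationary point of $f$ if

$$f(x)\cdot x\ge f(x)\cdot z\quad\text{for all } z\in C. \tag{1.1}$$

A simplicial algorithm with vector labels triangulates $C$ and pivots until it has a stationary point of the piecewise linear (pl) approximation $\bar f$. It may then be restarted on a finer triangulation. Variable dimension algorithms of this kind were developed by van der Laan and Talman [11], Wright [19] and Doup and Talman [6].

Talman and Yamamoto [16] extended these algorithms to polytopes. From a starting point $v$ their algorithm follows the stationary points of $\bar f$ on the sets

$$C(t)=(1-t)\{v\}+tC,\qquad 0\le t\le 1, \tag{1.2}$$

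using the V-triangulation of $C$. They express the hope that a restart takes only a few iterations. For the cube they also suggest that their $2^n$ rays may be faster than $2n$ rays.

Two kinds of negative result are known. The first concerns functions without monotonicity. For these the underlying problem is itself hard; see Hirsch, Papadimitriou and Vavasis [9] and Rubinstein [14], and for affine and quadratic functions Anagnostides, Panageas and Yan [1]. The second concerns particular paths. Todd [18], building on Murty [13], showed that certain pl homotopy algorithms take exponentially many steps on linear equations, and Goldberg, Papadimitriou and Savani [8] proved PSPACE-completeness for several homotopy methods. In Todd's examples $\bar f=f$, so the solution is easy to find and only the path is at fault. On the positive side, Saigal [15] obtained quadratic convergence under smoothness and regularity assumptions.

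These results leave open whether a better choice of rays, path or triangulation could make simplicial algorithms efficient on well-behaved problems. We show that the obstacle lies in the passage from $f$ to $\bar f$, which no choice of rays or path affects. All our hard functions are gradients of strongly concave functions. We prove the following.

1) On every triangulation that is fine enough relative to $C$, finding a stationary point of $\bar f$ needs $2^{\Omega(n)}$ evaluations, with a condition number that depends only on the local density of vertices (Theorem 3.2). For triangulations of the cubical grid a constant condition number suffices, and exhaustive search near the solution is optimal up to the constant in the exponent (Corollary 3.3).

2) For the V-triangulation of the cube with coordinate projections, the problem passes from polynomial to PPAD-hard at condition number $1+\Theta(n^{-1/2})$ (Corollary 5.2).

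3) Above this threshold, and with a sufficiently large refinement factor, one function makes all restarts on the cube exponentially long (Theorem 5.3).

4) Started at the centre of the cube, the algorithm of [16] can need $2^{n-2}$ evaluations however close the condition number is to one (Theorem 5.4).

The last statement is in the spirit of [18]. We know of no earlier result like the first three.

The reason behind 1) is that $\bar f$ sees only the vertices. In high dimension there is a subspace of dimension $n/2$ that makes a definite angle with the differences of exponentially many given points. A function that is flat along this subspace therefore looks strongly concave on the vertices, and a hard fixed point problem can be hidden in the subspace. The subspace is chosen at random, as in Johnson and Lindenstrauss [10]. For 2) we create only two flat directions and fold them through exponentially many simplices, in the manner of the exponential examples in [13].

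Section 2 fixes the model and quotes the results we use. Section 3 treats arbitrary triangulations and Section 4 treats Kuhn's triangulation. Section 5 applies the latter to the algorithm of [16]. Section 6 discusses other polytopes and the limits of our results.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\Pi_K$ for the projection on a closed convex set $K$. The mesh size of a triangulation $T$ is the largest diameter of its simplices. For a function $h$ on the vertices of $T$, $\bar h$ is its pl extension. With $g(x)=x+f(x)$, a point $x$ is a stationary point of $\bar f$ if and only if

$$x=\Pi_C(\bar g(x)). \tag{2.1}$$

We say that $f$ has *condition number at most* $\kappa$ if $f$ is $L$-Lipschitz and is the gradient of a $\mu$-strongly concave function on $R^n$, with $L/\mu\le\kappa$. For $0<\varepsilon<1$, let $\mathcal F_\varepsilon$ be the class of gradients $f$ on $R^n$ for which $x+f(x)$ is $\varepsilon$-Lipschitz. Its members have condition number at most $(1+\varepsilon)/(1-\varepsilon)$.

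A problem *needs $Q$ evaluations* on a family of functions if every randomized algorithm that succeeds with probability $2/3$ on each member makes at least $Q$ evaluations in the worst case. The algorithm knows the family, may evaluate the function anywhere, and may compute without limit.

**Theorem 2.1.** (Rubinstein [14], see also [2]) There are constants $L_0,\eta_0,c_0>0$ such that the following holds for all large $m$. On the $L_0$-Lipschitz maps $F:[0,1]^m\to[0,1]^m$, finding $y$ with $|F(y)-y|\le\eta_0\sqrt m$ needs $2^{c_0m}$ evaluations.

A *colouring* assigns one of the vectors $(1,0)$, $(0,1)$, $(-1,-1)$ to each point of $\{0,\dots,N-1\}^2$. The left column receives $(1,0)$, the rest of the bottom row receives $(0,1)$, and the rest of the boundary receives $(-1,-1)$. Thus the $i$-th component of the colour is nonnegative where the $i$-th coordinate is $0$, and nonpositive where it is $N-1$.

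**Theorem 2.2.** Finding a unit square whose corners carry all three colours is PPAD-complete when $N=2^k$ and the colouring is given by a circuit (Chen and Deng [3]). When the colouring is given by an oracle, the problem needs $N^{\Omega(1)}$ evaluations (see [7] for the Sperner form of this problem, and also [4] and [9]).

**Theorem 2.3.** (Taylor, Hendrickx and Glineur [17]) Let $X\subset R^n$ be finite. Suppose that numbers $\varphi_x$ and vectors $p_x$ satisfy

$$\varphi_x-\varphi_y-p_y\cdot(x-y)\ge \frac1{2L}|p_x-p_y|^2\quad\text{for all }x,y\in X. \tag{2.2}$$

Then some convex function on $R^n$ with $L$-Lipschitz gradient has value $\varphi_x$ and gradient $p_x$ at each $x\in X$.

Conversely, every convex function with $L$-Lipschitz gradient satisfies (2.2). The next lemma lets us prescribe small vectors freely at separated points.

**Lemma 2.4.** Let $W$ be a finite set of points at mutual distances at least $2r$, and let $|a_w|\le\alpha$ for $w\in W$. Define

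$$\Psi(x)=\sum_{w\in W}a_w\cdot(x-w)\,\big(1-|x-w|^2/r^2\big)_+^3 .$$

Then $\Psi$ is twice continuously differentiable, $\nabla\Psi(w)=a_w$, $|\nabla\Psi|\le2\alpha$ and $\|\nabla^2\Psi\|\le10\alpha/r$. Each value $\nabla\Psi(x)$ depends on at most one $a_w$, and it is zero if $x$ is at distance at least $r$ from $W$.

**Proof.** The terms are nonzero on disjoint open balls. By scaling it suffices to treat one term, with $w=0$ and $r=1$. Put $q=1-|x|^2$. In the unit ball the gradient is $q^3a-6q^2(a\cdot x)x$ and the Hessian is

$$-6q^2\big(ax^T+xa^T+(a\cdot x)I\big)+24q(a\cdot x)xx^T.$$

The bounds follow from $q^2|x|^2\le4/27$, $q^2|x|\le0.29$ and $q|x|^3\le0.19$. □

## 3. THE LOWER BOUND FOR ARBITRARY TRIANGULATIONS

We first show that on a finite set a degenerate convex function cannot be told apart from a well-conditioned one.

**Lemma 3.1.** Let $n\ge2$ and $\rho>0$. Let $X\subset R^n$ be a finite set with at most $M+1$ points in $B(0,6\rho)$, where $M\ge1$, and put $\mu=M^{-8/n}/24$. Then there are a subspace $U$ of dimension $\lfloor n/2\rfloor$ and a $\mu$-strongly convex function $\tilde\varphi$ with $(4+\mu)$-Lipschitz gradient such that

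$$\nabla\tilde\varphi(x)=\Pi_{U^\perp}x+\big(x-\Pi_{B(0,\rho)}x\big)\quad\text{for all }x\in X. \tag{3.1}$$

**Proof.** Put $\gamma^2=4\mu=M^{-8/n}/6$ and $k=\lceil n/2\rceil$, and choose $U$ uniformly at random. For a unit vector $z$ and $0<\beta<1$, the probability that $|\Pi_{U^\perp}z|^2\le\beta k/n$ is at most $(e\beta)^{k/2}$; see Dasgupta and Gupta [5, Lemma 2.2]. Hence $|\Pi_{U^\perp}z|\le\gamma$ has probability at most $(2e\gamma^2)^{n/4}<M^{-2}$. There are at most $M^2$ unordered pairs in $X\cap B(0,6\rho)$, so we can fix $U$ with

$$|\Pi_{U^\perp}(x-y)|\ge\gamma|x-y|\quad\text{for all }x,y\in X\cap B(0,6\rho). \tag{3.2}$$

Let $\chi(x)=\frac12(|x|-\rho)_+^2$ and $\varphi(x)=\frac12|\Pi_{U^\perp}x|^2+\chi(x)$. Both terms of $\varphi$ are convex with $1$-Lipschitz gradients, and $\nabla\varphi$ is the right-hand side of (3.1). Write $D(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)\cdot(x-y)$. We claim that

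$$D(x,y)\ge\tfrac12\gamma^2|x-y|^2\quad\text{for all }x,y\in X. \tag{3.3}$$

There are three cases.

1) The segment from $x$ to $y$ misses $B(0,2\rho)$. On this segment $\nabla^2\chi\succeq\frac12I$, so $D\ge\frac14|x-y|^2$.

2) $|x-y|\ge4\rho$. Then $|\nabla\chi(x)-\nabla\chi(y)|\ge|x-y|-2\rho\ge\frac12|x-y|$. Inequality (2.2) for $\chi$ gives $D\ge\frac18|x-y|^2$.

3) Neither of these holds. Then both points lie in $B(0,6\rho)$ and (3.2) applies.

Since $\gamma^2\le1/6$, this proves (3.3).

Put $z=x-y$ and $p=\nabla\varphi(x)-\nabla\varphi(y)$. Inequality (2.2) for $\varphi$ gives $D\ge\frac14|p|^2$. We average this with (3.3) and use $p\cdot z\ge0$ and $\mu\le\gamma$:

$$D-\tfrac\mu2|z|^2\ \ge\ \tfrac18|p|^2+\tfrac18\gamma^2|z|^2\ \ge\ \tfrac18|p-\mu z|^2 .$$

So the values and gradients of $\varphi-\frac\mu2|\cdot|^2$ on $X$ satisfy (2.2) with $L=4$. Apply Theorem 2.3 and add $\frac\mu2|\cdot|^2$ to the resulting function. □

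**Theorem 3.2.** There are absolute constants $\Lambda,c>0$ such that the following holds for all large $n$. Let $T$ be any triangulation of $C$, with mesh size $\delta$. Let $x^*$ be a point, not a vertex of $T$, such that $B(x^*,\Lambda\delta)\subset C$, and let $M$ be the number of vertices in this ball. Then finding a stationary point of $\bar f$ needs $2^{cn}$ evaluations on the functions $f$ that satisfy $f(x^*)=0$ and have condition number at most $240M^{8/n}$.

**Proof.** Let $\Lambda=6\max\{3,L_0/\eta_0\}$ and $\rho=\Lambda\delta/6$, and move $x^*$ to the origin. Apply Lemma 3.1 to the set $X$ consisting of the origin and all vertices of $T$. Put $m=\lfloor n/2\rfloor$, and let $Q$ be a cube in $U$ with centre $0$ and side $\rho/\sqrt m$. Then $Q\subset B(0,\rho/2)$.

Let $F:Q\to Q$ be $L_0$-Lipschitz. Let $2r$ be the smallest distance between two points of $X$. Let $\Psi$ be the function of Lemma 2.4 for the vertices $w$ of $T$, with

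$$a_w=\tau\big(F(\Pi_Qw)-w\big).$$

We fix $\tau>0$, independently of $F$, so small that $\|\nabla^2\Psi\|\le\mu/2$. Define

$$f=-\nabla\tilde\varphi+\nabla\Psi .$$

Then $f(0)=0$, $f$ is $5$-Lipschitz, and $f$ is the gradient of a $\mu/2$-strongly concave function. Its condition number is at most $10/\mu=240M^{8/n}$. Since $\tilde\varphi$ does not depend on $F$, an evaluation of $f$ requires at most one evaluation of $F$.

Let $x=\sum_i\lambda_iw^i$ be a stationary point of $\bar f$, where the $w^i$ are the vertices of a simplex containing $x$. By (3.1),

$$\bar f(x)=-\Pi_{U^\perp}x-\sum_i\lambda_i\big(w^i-\Pi_{B(0,\rho)}w^i\big)+\tau(y-x),\qquad y=\sum_i\lambda_iF(\Pi_Qw^i)\in Q. \tag{3.4}$$

Suppose that $|x|>\rho-\delta$. Then $|x|>2\rho/3>\delta$, so $w^i\cdot x>0$ for all $i$. Each vector $w^i-\Pi_{B(0,\rho)}w^i$ is a nonnegative multiple of $w^i$. Therefore

$$\bar f(x)\cdot x\le\tau\big(\tfrac12\rho|x|-|x|^2\big)<0,$$

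which contradicts (1.1) for $\bar f$ with $z=0$.

Hence $|x|\le\rho-\delta$. Then $x$ is interior to $C$, so $\bar f(x)=0$, and the middle term of (3.4) vanishes. The component of (3.4) in $U^\perp$ reads $(1+\tau)\Pi_{U^\perp}x=0$. It follows that $x=y\in Q$, and

$$|F(x)-x|\le\sum_i\lambda_i|F(x)-F(\Pi_Qw^i)|\le L_0\delta\le\eta_0\rho .$$

After rescaling $Q$ to the unit cube, $x$ solves the problem of Theorem 2.1. □

**Corollary 3.3.** Fix $a\ge1$. In the setting of Theorem 3.2, suppose that one of the following holds.

(i) The vertices lie in a translate of $dZ^n$ and $\delta\le ad\sqrt n$.

(ii) Distinct vertices are at least $\delta/a$ apart.

Then there is a number $\kappa(a)$, independent of $n$, with the following property. For each fixed $\kappa\ge\kappa(a)$, on the functions with $f(x^*)=0$ and condition number at most $\kappa$, the number of evaluations needed to find a stationary point of $\bar f$ is $2^{\Theta(n)}$.

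**Proof.** Comparing volumes, a ball of radius $R\delta$ contains at most $\big(\sqrt{2\pi e}\,(Ra+\frac12)\big)^n$ vertices in case (i), and at most $(2Ra+1)^n$ in case (ii). With $R=\Lambda$ this gives the lower bound.

For the upper bound let $x$ be stationary for $\bar f$. Then $\bar f(x)\cdot(x-x^*)\ge0$ and $|\bar f(x)-f(x)|\le L\delta$. Strong concavity gives $\mu|x-x^*|^2\le L\delta|x-x^*|$. So it suffices to evaluate $f$ at all vertices in $B(x^*,(\kappa+1)\delta)$. □

Case (i) with $a=1$ contains every triangulation that subdivides the cubical grid without new vertices.

## 4. THE THRESHOLD FOR KUHN'S TRIANGULATION

Kuhn's triangulation cuts $[0,1]^n$ along the hyperplanes $x_i=x_j$. For $x\in[0,1]^n$ and $0<\xi<1$, let $w(x,\xi)$ be the vertex whose $i$-th coordinate is $1$ exactly when $x_i>\xi$. The pl extension of a function $h$ on $\{0,1\}^n$ is the Lovász extension [12],

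$$\bar h(x)=\int_0^1h(w(x,\xi))\,d\xi . \tag{4.1}$$

In particular, $w_i$ extends to $x_i$ and $|w_i-w_j|$ extends to $|x_i-x_j|$.

We use the absolute value to compute the digits of a number. Let $k\ge1$ and $N=2^k$. For $y\in R$ define

$$\eta_1=y-\tfrac12,\qquad \eta_{j+1}=|\eta_j|-2^{-j-1}\quad(j=1,\dots,k). \tag{4.2}$$

For $b\in\{-1,1\}^k$ define $\zeta_{k+1}=0$ and $\zeta_j=b_j(\zeta_{j+1}+2^{-j-1})$. By downward induction, for $j\le k$ the number $\zeta_j$ is an odd multiple of $2^{-k-1}$, has the sign of $b_j$, and satisfies $|\zeta_j|<2^{-j}$. Hence $\frac12+\zeta_1=(r(b)+\frac12)/N$ for an integer $r(b)\in\{0,\dots,N-1\}$. This is the reflected binary code.

**Lemma 4.1.** If $y=(r(b)+\frac12)/N$, then $b_j\eta_j>0$ for all $j\le k$. Conversely, suppose that $b_j\eta_j\ge-1/(8kN)$ for all $j\le k$. Then:

(i) if $0\le y\le1$, then $|Ny-r(b)-\frac12|\le\frac34$;

(ii) if $y<0$ then $r(b)=0$, and if $y>1$ then $r(b)=N-1$.

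**Proof.** In the first statement $\eta_j=\zeta_j$ for all $j$, by induction.

For (i), we have $|\eta_j|\le2^{-j}$ for $j\le k+1$, and

$$\eta_j-\zeta_j=(\eta_j-b_j|\eta_j|)+b_j(\eta_{j+1}-\zeta_{j+1}).$$

The first term has absolute value at most $1/(4kN)$. Therefore $|\eta_1-\zeta_1|\le1/(4N)+1/(2N)$.

For (ii), we have $|\eta_1|>\frac12$ and $\eta_j>2^{-j}$ for $j\ge2$. This forces $b=(-1,1,\dots,1)$ when $y<0$ and $b=(1,\dots,1)$ when $y>1$. In both cases $|\zeta_1|=\frac12-2^{-k-1}$. □

The next lemma is the heart of this section. It shows that displacements of order $1/\sqrt n$ at the vertices of a single cube already define a hard problem.

**Lemma 4.2.** Let $n\ge42$, $k=\lfloor(n-3)/5\rfloor$ and $N=2^k$. There is a point $c\in[\frac14,\frac34]^n$, and for each colouring of $\{0,\dots,N-1\}^2$ a map $\gamma:\{0,1\}^n\to R^n$, such that:

(i) $|\gamma(w)|\le9/\sqrt n$ for all $w$;

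(ii) $\gamma(w)$ is computed in polynomial time from the colour of one grid point;

(iii) every $x\in[0,1]^n$ with $x=c+\bar\gamma(x)$ determines a unit square with three colours.

**Proof.** Put

$$\Delta=\frac1{2k},\qquad t_l=\frac14+(l-1)\Delta,\qquad\theta=\frac{\Delta k^{-k}}{8kN}.$$

We name $5k+3$ of the coordinates and define $c$ on them as follows, where $i=1,2$ and $j,l=1,\dots,k$.

| coordinate | $m_l$ | $u_{il}$ | $z_{ij}$ | $o^-$ | $o$ | $o^+$ |
|---|---|---|---|---|---|---|
| value of $c$ | $t_l$ | $t_l$ | $\frac12$ | $\frac12-\theta$ | $\frac12$ | $\frac12+\theta$ |

The remaining coordinates of $c$ equal $\frac12$. For a vertex $w$ define the following.

- $E_i(w)=1$ if $w_{u_{il}}=1$ and $w_{m_l}=0$ for some $l$, and $E_i(w)=0$ otherwise.
- $S(w)=1$ if $w_{o^+}=1$ and $w_{o^-}=0$, and $S(w)=0$ otherwise.
- $b^i(w)=(2w_{z_{ij}}-1)_{j=1}^k$, and $h(w)=(h_1(w),h_2(w))$ is the colour of the grid point $\big(r(b^1(w)),r(b^2(w))\big)$.

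Now set

$$\begin{aligned}
\gamma_{u_{il}}(w)&=\tfrac1k\big(E_i(w)+S(w)h_i(w)\big),\\
\gamma_{z_{i1}}(w)&=\tfrac1k\big(w_{u_{i1}}-w_{m_1}-\tfrac12\Delta\big),\\
\gamma_{z_{i,j+1}}(w)&=\tfrac1k\big(|w_{z_{ij}}-w_o|-\Delta k^{-j}2^{-j-1}\big)\qquad(j<k),
\end{aligned} \tag{4.3}$$

and let all other components of $\gamma$ be zero. Since $k\ge n/6$,

$$|\gamma|^2\le 2k\Big(\frac2k\Big)^2+2k\Big(\frac5{4k}\Big)^2\le\frac{12}k\le\frac{72}n .$$

This proves (i), and (ii) is clear.

Let $x=c+\bar\gamma(x)$. The coordinates $m_l,o^-,o,o^+$ of $x$ equal those of $c$. Moreover $x_{u_{il}}=t_l+\Delta y_i$, with $y_i$ independent of $l$. By (4.1) and the last two lines of (4.3),

$$x_{z_{ij}}=\tfrac12+\Delta k^{-j}\eta_j(y_i). \tag{4.4}$$

We have $E_i(w(x,\xi))=1$ exactly when $\xi$ lies in one of the intervals $[t_l,t_l+\Delta y_i)$. Their union has length $k\Delta\,e(y_i)$, where

$$e(y)=\begin{cases}0&\text{if }y\le0,\\ y&\text{if }0\le y\le1,\\ 1+(y-1)/k&\text{if }y\ge1.\end{cases}$$

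Also $S(w(x,\xi))=1$ exactly when $\xi\in J=[\frac12-\theta,\frac12+\theta)$. The first line of (4.3) therefore gives

$$k\Delta\big(y_i-e(y_i)\big)=\int_Jh_i(w(x,\xi))\,d\xi,\qquad i=1,2. \tag{4.5}$$

For $\xi\in J$, equation (4.4) and the choice of $\theta$ show that $y_i$ and $b^i(w(x,\xi))$ satisfy the hypothesis of the converse part of Lemma 4.1.

If $y_i<0$, the left side of (4.5) is negative. The right side is nonnegative by Lemma 4.1 (ii) and the boundary colours. If $y_i>1$, the left side is positive and the right side is nonpositive. Hence $0\le y_i\le1$ for both $i$, and the integral of $h$ over $J$ is zero.

A nontrivial nonnegative combination of the three colour vectors vanishes only if it uses all three. By Lemma 4.1 (i), every grid point $(r_1,r_2)$ occurring in the integral satisfies $|Ny_i-r_i-\frac12|\le\frac34$. These inequalities leave at most two consecutive values for each $r_i$. So they determine a unit square with three colours. □

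**Theorem 4.3.** Suppose that $T$ contains the image of Kuhn's triangulation under an affine bijection $x\mapsto p+Ax$. Let $\kappa_A=\|A\|\,\|A^{-1}\|$ and $180\kappa_A/\sqrt n\le\varepsilon<1$. Then finding a stationary point of $\bar f$ needs $2^{\Omega(n)}$ evaluations on $\mathcal F_\varepsilon$, even when the stationary point of $f$ is given. For rational $p$ and $A$ of polynomial size, and $f$ given by a polynomial time procedure, the problem is PPAD-hard.

**Proof.** Note that $n>180^2$. Take $c$ and $\gamma$ from Lemma 4.2, and put $P=p+A[0,1]^n$ and $x^*=p+Ac$. Apply Lemma 2.4 to the points $p+Aw$, $w\in\{0,1\}^n$, with vectors $A\gamma(w)$ and $r=1/(2\|A^{-1}\|)$. Define

$$f(x)=x^*-x+\nabla\Psi(x). \tag{4.6}$$

Then $\|\nabla^2\Psi\|\le180\kappa_A/\sqrt n$, so $f\in\mathcal F_\varepsilon$. The point $x^*$ is at distance at least $r\sqrt n/2$ from the vertices of $P$, so $f(x^*)=0$. It does not depend on the colouring.

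For $g(x)=x+f(x)$ and every $x$ we have

$$|A^{-1}(g(x)-x^*)|\le18\kappa_A/\sqrt n<\tfrac14 .$$

Thus $g$ and $\bar g$ take their values in $P$. By (2.1), every stationary point of $\bar f$ is a fixed point of $\bar g$ in $P$. Its preimage in $[0,1]^n$ satisfies $x=c+\bar\gamma(x)$, and so it yields a square with three colours. An evaluation of $f$ uses at most one colour. Both statements now follow from Theorem 2.2. □

The order $1/\sqrt n$ cannot be improved.

**Theorem 4.4.** Suppose that the vertices $w^0,\dots,w^n$ of each $n$-simplex of $T$ can be ordered so that the edges $w^i-w^{i-1}$ are mutually orthogonal. Let $f\in\mathcal F_\varepsilon$ with $\varepsilon\le1/(2\sqrt n)$. Then $\bar f$ has exactly one stationary point, and $j(n+1)$ evaluations locate it within $2^{-j}\operatorname{diam}C$.

**Proof.** On each simplex the derivative of $\bar g$ maps an orthonormal basis to vectors of length at most $\varepsilon$. Its norm is therefore at most $\varepsilon\sqrt n\le\frac12$. Since $C$ is convex, $\Pi_C\circ\bar g$ is a contraction with constant $\frac12$. Iterate it and use (2.1). Each iteration takes at most $n+1$ evaluations. □

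## 5. RESTARTS ON THE V-TRIANGULATION

We recall the V-triangulation from [16, Section 5], for an interior starting point $v$. A point, called the projection of $v$, is chosen in the relative interior of each proper face of $C$. A complete flag of faces with projections $v^0,\dots,v^{n-1}$, in order of increasing dimension, determines the vectors $q(0)=v^0-v$ and $q(j)=v^j-v^{j-1}$ and the simplex

$$\Big\{v+\sum_{j=0}^{n-1}a(j)q(j)\ \Big|\ 1\ge a(0)\ge\dots\ge a(n-1)\ge0\Big\}. \tag{5.1}$$

For a grid size $d$ with $1/d$ an integer, this simplex is cut by the hyperplanes $a(j)\in dZ$ and $a(j)-a(l)\in dZ$.

In this section $C=[-1,1]^n$ and we use *coordinate projections*: the projection of $v$ on a face keeps the coordinates of $v$ that are free on that face.

**Lemma 5.1.** For a vertex $b$ of $C$, divide the box between $v$ and $b$ into equal cells with sides $d|b_i-v_i|$. On each cell the V-triangulation is the image of Kuhn's triangulation under a diagonal affine map.

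**Proof.** Put $y_i=(x_i-v_i)/(b_i-v_i)$. Take a flag starting at $b$, and number the coordinates in the order in which they become free. In (5.1) we then have $y_j=a(0)-a(j)$ for $j<n$, and $y_n=a(0)$. So the cutting hyperplanes are $y_j\in dZ$ and $y_j-y_l\in dZ$, whatever the flag. □

**Corollary 5.2.** For every interior starting point and every grid size, consider the problem of finding a stationary point of $\bar f$ for $f\in\mathcal F_\varepsilon$.

(i) If $\varepsilon\le1/(2\sqrt n)$, and the numbers in $v$, $d$ and the values of $f$ at the vertices are rational with at most $\ell$ bits, then the problem is solvable in time polynomial in $n$ and $\ell$.

(ii) If $360/\sqrt n\le\varepsilon<1$, then the problem needs $2^{\Omega(n)}$ evaluations. For rational $v$ and $d$ of polynomial size it is PPAD-hard.

**Proof.** For (i), Theorem 4.4 applies by Lemma 5.1. Fix a simplex containing the stationary point, and fix the bounds active there. Then (2.1) becomes a system of linear equations and inequalities with exactly one solution, which therefore has polynomial size. Polynomially many iterations at polynomial precision, followed by continued fraction rounding, recover it.

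For (ii), take the vertex $b$ farthest from $v$. Then $1\le|b_i-v_i|\le2$ for all $i$, and Theorem 4.3 applies with $\kappa_A\le2$. □

So far the function was built for one grid. We now show that the difficulty can persist through all restarts.

By a *restart method* we mean a deterministic method that works in stages $j=1,2,\dots$, starting from $v_1=0$. Stage $j$ uses the V-triangulation $T_j$ with starting point $v_j$ and prescribed grid size $d_j$. It evaluates $f$ only at vertices of $T_j$, and returns a stationary point $v_{j+1}$ of the pl approximation. The algorithm of [16], with any fixed rule for resolving degeneracy, is such a method.

**Theorem 5.3.** There are absolute constants $K,c>0$ with the following property for all large $n$. Let $360/\sqrt n\le\varepsilon\le\frac12$, $d_1\le\frac14$ and $d_{j+1}\le\varepsilon d_j/K$ for all $j$. For every restart method there is one $f\in\mathcal F_\varepsilon$ on which every stage makes at least $2^{cn}$ evaluations.

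**Proof.** Fix a smooth function $\omega$ on $R$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. The Hessian of $z\mapsto(a\cdot z)\,\omega(|z|^2/R^2)$ has norm at most $K_0|a|/R$, with $K_0$ absolute, and it vanishes for $|z|\le R/2$. Let $K=\max\{96,16K_0\}$, $R_j=d_j\sqrt n/12$ and $\delta_j=16R_j$.

We construct functions $f_j\in\mathcal F_\varepsilon$, cells $P_j$ of $T_j$, points $x_j\in P_j$ and balls $B_j=B(x_j,R_j)$ such that:

(a) $f_j(x)=x_j-x$ on $B_j$, and $B_j$ contains no vertex of $T_1,\dots,T_j$;

(b) on $f_j$, each of the first $j$ stages makes at least $2^{cn}$ evaluations, and $v_{j+1}\in P_j\subset[-\frac13,\frac13]^n$.

For $j=1$ use (4.6) on $P_1=[0,d_1]^n$, with $x_1=x^*$ and a colouring that is hard for the first stage.

Let $j\ge2$. By (b), the cells of $T_j$ have sides between $\frac23d_j$ and $\frac43d_j$, so the mesh size is at most $\delta_j$. Let $P_j$ be a cell containing $x_{j-1}$. It lies in $[-\frac13,\frac13]^n$, because $d_1+\frac43\sum_{i\ge2}d_i\le\frac13$. Let $x_j$ and $\Psi_j$ be the point $x^*$ and the function $\Psi$ of (4.6) for this cell. Define

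$$f_j=f_{j-1}+\nabla\Big[(x_j-x_{j-1})\cdot(x-x_{j-1})\;\omega\big(|x-x_{j-1}|^2/R_{j-1}^2\big)\Big]+\nabla\Psi_j .$$

Since $3\delta_j\le R_{j-1}/2$, the ball $B(x_j,2\delta_j)$ lies in $B(x_{j-1},R_{j-1}/2)$. It contains the support of $\Psi_j$, and on it $f_j(x)=x_j-x+\nabla\Psi_j(x)$. Outside $B_{j-1}$ we have $f_j=f_{j-1}$, so the earlier stages are unchanged.

Inside $B_{j-1}$ the function $x+f_{j-1}(x)$ is constant. The two added Hessians have disjoint supports and norms at most $K_0\delta_j/R_{j-1}\le\varepsilon$ and $360/\sqrt n\le\varepsilon$. Hence $f_j\in\mathcal F_\varepsilon$.

For every $j\ge1$, each coordinate of $x_j$ lies in the middle half of its cell. So $x_j$ is at distance at least $2R_j$ from all vertices of $T_j$. The terms of $\Psi_j$ vanish beyond distance $\frac23d_j<R_j$ from these vertices. Together with $B_j\subset B_{j-1}$ this gives (a).

Let $x$ be a stationary point of the pl approximation to $f_j$ on $T_j$. Since $f_j(x_j)=0$, equation (2.1) gives $|x-x_j|\le\varepsilon(|x-x_j|+\delta_j)$, and so $|x-x_j|\le\delta_j$. The vertices of a simplex containing $x$ therefore lie in $B(x_j,2\delta_j)$, where $f_j$ has the form (4.6). As in Theorem 4.3, $x$ lies in $P_j$ and determines a square with three colours. The earlier stages do not depend on the colouring used in $\Psi_j$. By Theorem 2.2 some colouring forces $2^{cn}$ evaluations at stage $j$. We choose it, which gives (b).

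The functions $f_j$ converge uniformly to a function $f\in\mathcal F_\varepsilon$. By (a), $f$ agrees with $f_j$ at all vertices of $T_1,\dots,T_j$. □

Below the threshold the pl problem is easy, but the path defined by (1.2) can still be long.

**Theorem 5.4.** Let $n\ge3$, $v=0$ and $0<\varepsilon<1$. For every grid size there is an $f\in\mathcal F_\varepsilon$, with its stationary point in a cell adjacent to $v$, on which the algorithm of [16] evaluates $f$ at no fewer than $2^{n-2}$ vertices.

**Proof.** Rescale so that the cells are unit cubes and the expanding set is $[-t,t]^n$. This does not change $\varepsilon$. Put $k=n-2$ and name the coordinates $u,o,z_1,\dots,z_k$. Let $c_u=\frac9{10}$, and let all other coordinates of $c$ be $\frac12$. With $\beta=\varepsilon/(20\sqrt n)$, define $\gamma_u=\gamma_o=0$ and

$$\gamma_{z_1}(w)=\beta\big(w_u-\tfrac7{10}\big),\qquad \gamma_{z_{j+1}}(w)=\beta\big(|w_{z_j}-w_o|-\tfrac15\beta^j2^{-j-1}\big)$$

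for $w\in\{0,1\}^n$. Lemma 2.4 with $r=\frac12$ gives $f(x)=c-x+\nabla\Psi(x)$ in $\mathcal F_\varepsilon$, with $f(c)=0$.

At every vertex of the triangulation $g_u=\frac9{10}$ and $g_o=\frac12$, and each $g_{z_j}$ is within $\frac1{20}$ of $\frac12$. The points of the path satisfy $x=\Pi_{[-t,t]^n}(\bar g(x))$ with $t=\max_i|x_i|$; see [16, Section 6]. The path starts with $t=0$ and ends with $x_u=\frac9{10}$. So $t$ takes every value in $[\frac35,\frac45]$.

For such $t$ the equation forces

$$x_u=t,\qquad x_o=\tfrac12,\qquad x_{z_j}=\tfrac12+\tfrac15\beta^j\eta_j(5t-3).$$

By Lemma 4.1, the numbers $x_{z_j}-\frac12$ take each of the $2^k$ strict sign patterns. For $\xi$ slightly above $\frac12$, the vertex $w(x,\xi)$ records this pattern and has positive weight in (4.1). It is therefore a vertex of every simplex containing $x$, and the algorithm evaluates $f$ there. □

## 6. REMARKS

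The results apply to the V-triangulation of other polytopes in two ways. First, fix $C$, $v$ and the projections. The vertices lie in finitely many translated lattices scaled by $d$, and the mesh size is $O(d)$. So Theorem 3.2 applies to all fine grids, with a condition number bounded independently of $d$. Second, for $d\le1/n$ the simplex (5.1) contains the parallelotope $n-1-j\le a(j)/d\le n-j$, which carries Kuhn's triangulation. Theorem 4.3 then holds with $\varepsilon=180/\sqrt n$, for large $n$, in coordinates that make the $q(j)$ orthonormal.

The lower bounds of Sections 3 and 4 do not depend on how the triangulation is searched. In particular, neither $2^n$ rays nor $2n$ rays can give a polynomial worst-case bound on these problems. The bounds concern exact stationary points of $\bar f$, which is what pivoting produces. They do not apply to a method that abandons the pl problem, and for $f\in\mathcal F_\varepsilon$ the plain iteration $x\mapsto\Pi_C(x+f(x))$ converges at rate $\varepsilon$. There is no conflict with [15], since the function of Theorem 5.3 is not continuously differentiable at its solution.

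We leave two questions open. The condition number in Theorem 3.2 grows with $M^{1/n}$, and we do not know whether an absolute constant suffices for triangulations with very thin simplices. Also, our functions are chosen with knowledge of the triangulation. We do not know whether a randomly rotated and translated grid makes the pl problem easy when the condition number is bounded.
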